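# NEARLY SHARP LIMITS ON THE STABLE SELECTION OF APPROXIMATE QUASI-WEAK ROBUST EFFICIENT SOLUTIONS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how stably a quasi-weak robust ε-efficient solution of an Uncertain Multi-objective Convex Optimization Problem (UMCOP) can be chosen as a function of the data, when $\varepsilon\ne0$ and the feasible set lies in the unit ball of $\mathbb R^n$, $n\ge2$. Let $t$ be the normalized size of a perturbation and $J=\log(1/(nt))$. Firstly, for $J$ between an absolute constant and $n\log n$, every selection rule is shown to move by at least $c_1t\sqrt{nJ/\log J}$ under some perturbation of size $t$. Secondly, every Lipschitz rule is shown to have a constant of order at least $n$, whereas order $\sqrt n$ suffices for weak robust ε-efficient solutions with fixed ε. Both bounds hold for bi-affine objectives under the robust closed convex cone constraint qualification. Finally, one rule is constructed which moves by at most $c_2t\sqrt{nJ}\log J$ whenever $J\ge2$. The best possible stability is thus determined, in the stated range, up to a factor of order $(\log J)^{3/2}$.

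**Key words:** *robust multi-objective optimization, quasi-weak robust efficient solution, stable selection, lower bound, Steiner point, Wills functional*

**Mathematics Subject Classification:** *90C25, 90C29, 90C31, 54C65*

## 1 Introduction

The uncertainty sets of a robust optimization model are usually estimated, so a small error in them should have a small effect on the decision. Exact solutions lack this property even for linear objectives, which is one reason to use approximate solutions. Gong and Yu [9] considered two kinds of approximate solutions to problem (UMCOP). A weak robust ε-efficient solution tolerates a constant error in the objectives. A quasi-weak robust ε-efficient solution tolerates an error proportional to the distance, as in Ekeland's principle [4]. For the second kind they obtained a scalarization theorem, optimality conditions and saddle point theorems, following the scalar work of Lee and Jiao [11]. These theorems concern one problem at a time. The present paper examines how far they can be strengthened by requiring the solution to depend stably on the problem.

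For the first kind of solution the situation is well understood. Attouch and Wets [1] proved Lipschitz estimates for sets of ε-solutions. Chan and Mar [3] treated perturbations of the uncertainty set, and Rocca [13] studied sensitivity in the multi-objective case. Sets of scalar ε-solutions are convex, so one may select their Steiner point or use the functional Steiner point of Sellke [15]. The Lipschitz constant is of order $\sqrt n$, the optimal order for selections from convex sets [12]. Sets of quasi-solutions are not convex, and this method fails for them. Parametric variational principles give continuous selections of Ekeland points (Georgiev [5], Veselý [16]), and quadratic regularization gives a modulus of order $\sqrt t$. We know of no published lower bound for quasi-solutions beyond the order $t\sqrt n$ of the Steiner point. We prove that they cost an additional factor which is essentially the square root of a logarithm, and which grows to order $\sqrt n$ for very small perturbations. To our knowledge, both the lower and the upper bound are new even for one objective.

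Section 2 gives the definitions and preliminary lemmas. Section 3 constructs the unstable problems and proves the lower bounds. Section 4 constructs a rule which nearly attains them.

## 2 Notations and Preliminaries

Let $\|\cdot\|$ be the Euclidean norm and $\mathbb B$ the closed unit ball. We write $\partial$ for the convex subdifferential, $N(x,C)$ for the normal cone, $\iota_C$ for the indicator function, and $\|\psi\|_C=\max_C|\psi|$. Logarithms are natural. Standard facts on conjugates and proximal mappings can be found in [14].

As in [9], let $C\subset\mathbb R^n$ be closed and convex, and let $\mathcal U_i,\mathcal V_j$ be nonempty compact convex sets. The functions $f_i(x,u_i)$ and $g_j(x,v_j)$ are continuous and convex in $x$, and $f_i$ is concave in $u_i$. The robust counterpart of (UMCOP) is

$$
\text{(RUMCOP)}\qquad \min\ \phi(x)=(\phi_1(x),\dots,\phi_l(x))\quad\text{s.t. }x\in\mathcal F,
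$$

where

$$
\phi_i(x)=\max_{u_i\in\mathcal U_i}f_i(x,u_i),\qquad \mathcal F=\{x\in C:\ g_j(x,v_j)\le0,\ \forall v_j\in\mathcal V_j,\ j=1,\dots,m\}.
$$

Fix $n\ge2$, $l\ge1$ and $\varepsilon\in\mathbb R^l_+\setminus\{0\}$. We number the objectives so that $\varepsilon_1=\max_i\varepsilon_i$, and put $\delta=\sqrt{\varepsilon_1}$. Let $\mathcal P$ be the class of problems with $\emptyset\ne\mathcal F\subset\mathbb B$.

**Definition 2.1** (see [9]). A point $\bar x\in\mathcal F$ is

(i) *quasi-weak robust ε-efficient* if no $x\in\mathcal F$ satisfies $\phi_i(x)<\phi_i(\bar x)-\sqrt{\varepsilon_i}\|x-\bar x\|$ for all $i$;

(ii) *weak robust ε-efficient* if no $x\in\mathcal F$ satisfies $\phi_i(x)<\phi_i(\bar x)-\varepsilon_i$ for all $i$.

**Definition 2.2.** For $P,P'\in\mathcal P$, let $d(P,P')$ be the Hausdorff distance between their graphs $\{(x,\phi(x)):x\in\mathcal F\}$ in the norm $\|x\|+\max_i|y_i|/\delta$. A *selection rule* is any map $S$ which assigns to each $P\in\mathcal P$ a quasi-weak robust ε-efficient solution of $P$. Its *modulus* is

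$$
\omega_S(t)=\sup\{\|S(P)-S(P')\|:\ d(P,P')\le t\}.
$$

No continuity or computability of $S$ is assumed. If the feasible sets coincide, then $d(P,P')\le\max_i\|\phi_i-\phi_i'\|_{\mathcal F}/\delta$.

With each problem we associate the finite convex function

$$
h_P(q)=\max_{x\in\mathcal F}\{\langle q,x\rangle-\phi_1(x)/\delta\}.
$$

**Lemma 2.3.** *(i) $\|h_P-h_{P'}\|_{2\mathbb B}\le2d(P,P')$.*

*(ii) If $\|q\|\le1$ and $\bar x\in\partial h_P(q)$, then $\bar x$ is quasi-weak robust ε-efficient for $P$.*

*Proof.* Part (i) follows from the definition of $d$. In (ii), $\bar x$ attains the maximum defining $h_P(q)$. Hence $\bar x\in\mathcal F$ and $\phi_1(x)\ge\phi_1(\bar x)-\delta\|x-\bar x\|$ on $\mathcal F$. □

**Remark 2.4.** Let $r=\min\{1,\delta/2\}$. For $\|q\|\le r$, each point of $\partial h_P(q)$ minimizes $\phi_1$ on $\mathcal F$ within $2r\delta\le\varepsilon_1$. By convexity, the mean of $\nabla h_P$ over $r\mathbb B$ is weak robust ε-efficient. This is the functional Steiner point [15]. By the divergence theorem it equals $(n/r)\,\mathbb E[h_P(r\sigma)\sigma]$, with $\sigma$ uniform on the unit sphere. It is therefore Lipschitz in $P$ with constant $2\sqrt n/r$.

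The next example shows that this point need not satisfy Definition 2.1(i).

**Example 2.5.** Let $l=1$, $\mathcal F=\mathbb B\subset\mathbb R^2$ and $\phi_1(x)=2\delta x_1$. The quasi-weak robust ε-efficient solutions form the arc of the unit circle within angle $\pi/6$ of $(-1,0)$. The functional Steiner point lies in the open disc.

The following smoothing lemma lets us differentiate an arbitrary rule. We include its short proof.

**Lemma 2.6** (see [2]). *Let $\|\cdot\|_*$ be a norm on $\mathbb R^D$, let $\tau>0$, and let $B$ be the ball of radius $D\tau$ about $0$ in this norm. Let $\Theta_0$ be convex, and let $x:\Theta_0+B\to\mathbb R^k$ be a Borel map with*

$$
\|x(\theta)-x(\theta')\|\le\kappa(\|\theta-\theta'\|_*+\tau).
$$

*Then the mean $\tilde x(\theta)$ of $x$ over $\theta+B$ is $2\kappa$-Lipschitz on $\Theta_0$, and $\|\tilde x(\theta)-x(\theta)\|\le\kappa(D+1)\tau$.*

*Proof.* The second assertion is clear. Let $\theta'=\theta+sv$ with $s>0$ and $\|v\|_*=1$. Parametrize a chord of $\theta+B$ parallel to $v$ by $[0,\ell]$. Shifting it by $sv$ changes the integral of $x$ along it by $\int_0^s(x(u+\ell)-x(u))\,du$, which has norm at most $s\kappa(\ell+\tau)$.

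The chord length $\ell$ is concave on the projection of $B$ along $v$, and equals $2D\tau$ at the centre. Its mean over that projection is therefore at least $2\tau$. Integrating over the chords gives $\|\tilde x(\theta')-\tilde x(\theta)\|\le\frac32\kappa s$. □

## 3 Lower Bounds for Selection Rules

We construct convex functions with $k$ nested scales. At each scale a rule must react to a certain perturbation. These $k$ perturbations have almost disjoint supports, so their sum is still small, while the reactions occur in $k$ orthogonal directions.

Fix $k\ge2$, and put $c_0=1/200$ and $\alpha=1/(20k^2)$. The $2k$ grids

$$
G_s=k^{-1}\mathbb Z+10\alpha s,\qquad s=1,\dots,2k,
$$

are at mutual distance at least $10\alpha$. A *cell* of $G_s$ is a component of $\mathbb R\setminus G_s$ which meets $[-1,1]$. The *depth* of a point in a cell is its distance to the ends of the cell. For each cell $I$ choose a smooth $\eta_I:\mathbb R\to[0,1]$ which is supported in $I$, equals $1$ at depth at least $\alpha$, and has first and second derivatives of order $O(\alpha^{-2})$.

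Let $\xi\in\{1,\dots,2k\}^{k}$. A *node of level $j$*, $1\le j\le k$, is a sequence $z=(I_1,\dots,I_{j-1})$ in which $I_i$ is a cell of $G_{\xi_i}$. Let $Z_j$ be the set of these nodes, and put $\eta_z(X)=\prod_{i<j}\eta_{I_i}(X_i)$. For fixed $j$ these functions have disjoint supports.

Each node carries two parameters $a_z,b_z$. Together they form a vector $\theta\in\Theta=[-\frac34,\frac34]^D$, where $D\le(3k)^k$ depends on $\xi$.

For a small $w>0$ write $X_j=w^{-j}x_j$. On the box $K=\{x\in\mathbb R^k:\ |X_j|\le1,\ j=1,\dots,k\}$ define

$$
\psi_{\xi,\theta}(x)=\sum_{j=1}^kw^j\Big(\tfrac12X_j^2+r_j(X)\Big),\qquad r_j(X)=\sum_{z\in Z_j}\eta_z(X)(b_z-a_zX_j). \tag{3.1}
$$

On $[-1,1]^k$ we have $|r_j|\le\frac32$, and the first and second partial derivatives of $r_j$ are bounded by some $H=O(k^4)$. Take $w=k^{-A}$, where the absolute constant $A\ge1$ is so large that, for all $k\ge2$,

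$$
k^3H\sqrt w\le1,\qquad 7\sqrt k\,w\le\alpha,\qquad 2\sqrt w\le c_0,\qquad D+1\le w^{-k}. \tag{3.2}
$$

**Lemma 3.1.** *The function $\psi=\psi_{\xi,\theta}$ is convex on $K$, and*

$$
\Big|\frac{\partial\psi}{\partial x_j}(x)-X_j+\sum_{z\in Z_j}\eta_z(X)a_z\Big|\le\sqrt w. \tag{3.3}
$$

*Moreover, $\|\nabla\psi\|\le2\sqrt k$ on $K$, and $\langle\nabla\psi(x),\nu\rangle\ge0$ for all $\nu\in N(x,K)$.*

*Proof.* Work in the variables $X$. In a direction $v$, the quadratic terms contribute $Q=\sum_jw^jv_j^2$ to the second derivative. The function $r_j$ depends only on $X_1,\dots,X_j$ and is affine in $X_j$. So the other contributions are the terms $w^j(\partial_i\partial_{i'}r_j)v_iv_{i'}$ with $i,i'\le j$ and $i+i'\le2j-1$. There are at most $k^3$ of them. Each has absolute value at most $H\sqrt w\,Q$, because $|v_i|\le w^{-i/2}\sqrt Q$. Convexity follows from (3.2).

The left side of (3.3) equals $|\sum_{i>j}w^{i-j}\partial_jr_i|\le2Hw\le\sqrt w$. Hence $|\partial\psi/\partial x_j|\le2$, and this derivative has the sign of $X_j$ when $|X_j|=1$. This proves the last two assertions. □

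The next lemma describes the reaction at a single scale.

**Lemma 3.2.** *Every Lipschitz function $Y:[-\frac12,\frac12]^2\to[-1,1]$ satisfies*

$$
\iint\Big[(Y-a)^2+(\partial_aY+Y\partial_bY)^2\Big]\,da\,db\ \ge\ \frac1{400}=100c_0^2 .
$$

*Proof.* Put $R=\partial_aY+Y\partial_bY$. Then $R=1+\partial_a(Y-a)+\frac12\partial_b(Y^2-a^2)$. The function $\chi=36(\frac14-a^2)(\frac14-b^2)$ has integral $1$ and vanishes on the boundary of the square. Also $0\le\chi\le3$ and $|\partial_a\chi|,|\partial_b\chi|\le9$. Integration by parts gives

$$
1=\iint\Big[\chi R+(Y-a)\Big(\partial_a\chi+\frac{Y+a}2\,\partial_b\chi\Big)\Big]\le\iint\big(3|R|+16|Y-a|\big).
$$

Now apply the Cauchy–Schwarz inequality, using $3^2+16^2\le400$. □

From now on, $\xi$ is uniformly distributed and, given $\xi$, the vector $\theta$ is uniform on $\Theta_0=[-\frac12,\frac12]^D$. Put $\tau=w^{3k}$.

**Lemma 3.3.** *Let $x(\xi,\theta)\in K$ be defined for all $\xi$ and all $\theta\in\Theta$, and be Borel in $\theta$. Suppose that always*

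$$
\|x(\xi,\theta)-x(\xi',\theta')\|\le c_0\sqrt k\,\big(\|\psi_{\xi,\theta}-\psi_{\xi',\theta'}\|_K+\tau\big). \tag{3.4}
$$

*Then $\mathbb E\|\nabla\psi_{\xi,\theta}(x(\xi,\theta))\|^2\ge6c_0^2k$.*

*Proof.* Write $X_j=w^{-j}x_j(\xi,\theta)$.

*Step 1: the point usually avoids the grids.* Fix $j$. Condition on $\xi_1,\dots,\xi_{j-1}$ and on the parameters of the nodes of level at most $j$. This determines the first $j$ summands of (3.1), so any two of the remaining possible functions differ by at most $6w^{j+1}$. By (3.4), $X_j$ is confined to an interval of length at most $7\sqrt k\,w\le\alpha$.

At most one grid comes within $4\alpha$ of this interval, and $\xi_j$ is still uniform on $2k$ values. A union bound over $j$ shows that the event

$$
\mathcal G=\{\operatorname{dist}(X_j,G_{\xi_j})\ge4\alpha\ \text{ for all }j\}
$$

has probability at least $\frac12$.

*Step 2: smoothing.* Fix $\xi$. The map $\theta\mapsto\psi_{\xi,\theta}$ is affine. Let $v\mapsto\dot\psi_v$ be its linear part, and set

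$$
\|v\|_*=\max\{\|\dot\psi_v\|_K,\ w^k\|v\|_\infty\}.
$$

The ball $B$ of radius $D\tau$ satisfies $\Theta_0+B\subset\Theta$, since $D\tau w^{-k}\le w^k\le\frac14$. Lemma 2.6 gives a $2c_0\sqrt k$-Lipschitz map $\tilde x:\Theta_0\to K$. Its scaled coordinates $Y_j=w^{-j}\tilde x_j$ satisfy

$$
|Y_j-X_j|\le\sqrt k\,w^k\le w\le\alpha. \tag{3.5}
$$

*Step 3: the reaction at each node.* For $z=(I_1,\dots,I_{j-1})\in Z_j$, let $\theta^z$ be obtained from $\theta$ by setting $a_z=b_z=0$. Let $E_z$ be the set of $\theta\in\Theta_0$ for which $X_i(\xi,\theta^z)$ lies in $I_i$ at depth at least $3\alpha$, for all $i<j$. Membership of $E_z$ does not depend on $(a_z,b_z)$.

Passing from $\theta$ to $\theta^z$ changes $\psi$ by at most $w^j$. It therefore changes each $X_i$ with $i<j$ by at most $2\sqrt k\,w\le\alpha$. Consequently, on $E_z$ we have $\eta_z(X)=1$, and $Y_i\in I_i$ for $i<j$. It also follows that the sets $E_z$, $z\in Z_j$, are disjoint and cover the section of $\mathcal G$ at $\xi$. By (3.3) and (3.5),

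$$
|Y_j-a_z|\le\Big|\frac{\partial\psi_{\xi,\theta}}{\partial x_j}(x(\xi,\theta))\Big|+c_0\qquad\text{on }E_z. \tag{3.6}
$$

Put $R_z=\partial Y_j/\partial a_z+Y_j\,\partial Y_j/\partial b_z$. Apply Lemma 3.2 in the variables $(a_z,b_z)$, integrate over the other parameters, sum over the nodes, and average over $\xi$. By Step 1,

$$
\mathbb E\sum_{j=1}^k\sum_{z\in Z_j}\mathbf 1_{E_z}\big[(Y_j-a_z)^2+R_z^2\big]\ \ge\ 100c_0^2\,k\,\mathbb P(\mathcal G)\ \ge\ 50c_0^2k. \tag{3.7}
$$

*Step 4: all levels can be perturbed together.* Let $\theta$ be an interior point of $\Theta_0$ at which $\tilde x$ is differentiable; almost every point is of this kind. Let $Z(\theta)$ be the set of nodes with $\theta\in E_z$. It contains at most one node of each level. For such a node of level $j$, define

$$
v_z=w^{-j}\big(e_{a_z}+Y_j(\theta)e_{b_z}\big),
$$

where $e_{a_z},e_{b_z}$ are coordinate vectors of $\mathbb R^D$. Then

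$$
\dot\psi_{v_z}(x')=\eta_z(X')\,(Y_j-X_j'),\qquad x'\in K.
$$

Fix $x'$, and consider the nodes of $Z(\theta)$ with $\eta_z(X')\ne0$, if there are any. Let $j_0$ be their largest level. For $j<j_0$, the numbers $X'_j$ and $Y_j$ lie in the same cell, so $|Y_j-X_j'|\le1/k$. The term of level $j_0$ is at most $2$ in absolute value. Therefore

$$
\Big\|\sum_{z\in Z(\theta)}\pm v_z\Big\|_*\le3\qquad\text{for every choice of signs.}
$$

Let $\tilde x'(\theta)$ denote the derivative. The $j$-th coordinate of $\tilde x'(\theta)v_z$ is $R_z$. Averaging over independent signs gives

$$
\sum_{z\in Z(\theta)}R_z^2\le\sum_{z\in Z(\theta)}\|\tilde x'(\theta)v_z\|^2=\mathbb E_\pm\Big\|\tilde x'(\theta)\sum_{z\in Z(\theta)}\pm v_z\Big\|^2\le36c_0^2k. \tag{3.8}
$$

Finally, (3.6)–(3.8) yield $50c_0^2k\le2\,\mathbb E\|\nabla\psi_{\xi,\theta}(x(\xi,\theta))\|^2+2c_0^2k+36c_0^2k$, which is the assertion. □

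**Theorem 3.4.** *Let $2\le k\le n$ and $0<t\le k^{-3Ak}/n$. For every selection rule $S$ there are $P,P'\in\mathcal P$ with $d(P,P')\le t$ and*

$$
\|S(P)-S(P')\|\ge10^{-5}\,t\sqrt{nk}.
$$

*The two problems have the same box $C$, the single constraint function $g\equiv-1$, and the objectives $f_i(x,(p,b))=\langle p,x\rangle-b$. They differ only in the uncertainty sets $\mathcal U_i$, which are at Hausdorff distance at most $\delta t$.*

*Proof.* Let $M=\lfloor n/k\rfloor$ and $C=M^{-1/2}K^M\times\{0\}\subset\mathbb B$. Write $x^1,\dots,x^M\in\mathbb R^k$ for the blocks of $x\in C$. Consider the functions

$$
\varphi(x)=\frac{\delta}{c_0\sqrt k\,M}\sum_{s=1}^M\psi_{\xi^s,\theta^s}(\sqrt M\,x^s), \tag{3.9}
$$

and let $\mathcal Q$ be the convex hull of this family. By Lemma 3.1, each $\varphi\in\mathcal Q$ is convex on $C$, with $\|\nabla\varphi\|\le400\delta$.

Let $P_\varphi$ be the problem of the stated form in which every $\mathcal U_i$ equals

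$$
\mathcal U(\varphi)=\{(p,b):\ \|p\|\le400\delta,\ (\varphi+\iota_C)^*(p)\le b\le\bar b\}.
$$

Here $\bar b$ is a common upper bound for these conjugates on $400\delta\,\mathbb B$. The set $\mathcal U(\varphi)$ is compact and convex, and $\phi_i=\varphi$ on $C$ for all $i$. The Hausdorff distance between $\mathcal U(\varphi)$ and $\mathcal U(\varphi')$ is at most $\|\varphi-\varphi'\|_C$.

Since the objectives coincide, $\bar x=S(P_\varphi)$ minimizes $\varphi+\delta\|\cdot-\bar x\|$ on $C$. Thus $0\in\nabla\varphi(\bar x)+\delta\mathbb B+N(\bar x,C)$. The last assertion of Lemma 3.1 then gives $\|\nabla\varphi(\bar x)\|\le\delta$. For a function (3.9), this reads

$$
\frac1M\sum_{s=1}^M\|\nabla\psi_{\xi^s,\theta^s}(\sqrt M\,\bar x^s)\|^2\le c_0^2k. \tag{3.10}
$$

Put $\Lambda=c_0^2k\sqrt M$. Since $M\ge n/(2k)$, we have $\Lambda\ge10^{-5}\sqrt{nk}$. Suppose, for a contradiction, that $\|S(P_\varphi)-S(P_{\varphi'})\|\le\Lambda t$ whenever $\varphi,\varphi'\in\mathcal Q$ and $\|\varphi-\varphi'\|_C\le\delta t$. Subdividing segments in $\mathcal Q$ gives

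$$
\|S(P_\varphi)-S(P_{\varphi'})\|\le\Lambda\big(\|\varphi-\varphi'\|_C/\delta+t\big),\qquad\varphi,\varphi'\in\mathcal Q. \tag{3.11}
$$

To obtain a Borel map, round each $\theta^s$ to a fine finite grid before applying $S$. Choose the grid so that rounding changes (3.9) by at most $\delta t/2$, and each $\nabla\psi_{\xi^s,\theta^s}$ by at most $c_0\sqrt k$. The resulting point $\bar x$ is a Borel function of the parameters. It satisfies (3.10) with $4c_0^2k$ on the right, and (3.11) with $2t$ in place of $t$.

Fix the parameters of all blocks except the $s$-th, and let $\Delta$ denote the difference between two choices for that block. By (3.9) and (3.11),

$$
\|\Delta(\sqrt M\,\bar x^s)\|\le c_0\sqrt k\,\big(\|\Delta\psi\|_K+2c_0\sqrt k\,Mt\big).
$$

Since $2c_0\sqrt k\,Mt\le nt\le\tau$, condition (3.4) holds.

Now draw the blocks independently. By Lemma 3.3 and Fubini's theorem, every summand in (3.10) has expectation at least $6c_0^2k$. Their average is always at most $4c_0^2k$, a contradiction. □

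**Corollary 3.5.** *There are absolute constants $c_1>0$ and $J_0\ge3$ such that every selection rule $S$ has the following properties.*

*(i) If $J=\log(1/(nt))\ge J_0$, then $\omega_S(t)\ge c_1t\sqrt{n\min\{n,\ J/\log J\}}$.*

*(ii) $\liminf_{t\downarrow0}\omega_S(t)/t\ge10^{-5}n$. In particular, any Lipschitz constant of $S$ is at least $10^{-5}n$.*

*Proof.* For (i) take $k=\min\{n,\lfloor J/(3A\log J)\rfloor\}$. For large $J$ we have $k\ge2$ and $3Ak\log k\le J$, so Theorem 3.4 applies. For (ii) take $k=n$. □

**Remark 3.6.** By Remark 2.4, weak robust ε-efficient solutions can be selected with a Lipschitz constant of order $\sqrt n$ for fixed ε. So Corollary 3.5 separates the two notions of [9].

For the problems of Theorem 3.4, the cone in the constraint qualification of [9, Definition 3.3] is the epigraph of the support function of $C$, which is closed and convex. Moreover, since $g\equiv-1$, the second saddle inequality in [9, Definition 4.1] says exactly that $\bar x$ is quasi-weak robust ε-efficient. The lower bounds therefore apply to every choice of points satisfying the optimality conditions of [9, Theorem 3.5], and to every choice of quasi ε-weak saddle points.

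**Remark 3.7.** The integration by parts against a prior in Lemma 3.2 is modelled on the van Trees inequality [7]. The gain over the order $\sqrt n$ comes from Step 4 of Lemma 3.3, where the perturbations are localized at the point chosen by the rule.

## 4 A Nearly Optimal Selection Rule

The rule takes proximal steps on smoothed objectives at decreasing scales. The smoothing must make the errors of different scales add essentially in squares, and must also keep the final slope small.

Fix $P\in\mathcal P$, write $h=h_P$, and put

$$
F(x)=\max_{\|q\|\le2}\{\langle q,x\rangle-h(q)\}.
$$

This function is convex and $2$-Lipschitz on $\mathbb R^n$. For $T,\rho>0$ define

$$
V(p,x)=\max_{\|q\|\le2}\Big\{\frac{\langle q,x\rangle-h(q)}T-\frac{\|p-q\|^2}{2\rho^2}\Big\},\qquad
F_{T,\rho}(x)=T\log\int_{\mathbb R^n}\frac{e^{V(p,x)}\,dp}{(2\pi\rho^2)^{n/2}}. \tag{4.1}
$$

The maximizer $q=q(p)$ is unique. It is a proximal mapping of $p$, hence monotone and $1$-Lipschitz. We have $\nabla_pV=(q-p)/\rho^2$ and $\nabla_xV=q/T$.

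In this section $\mathbb E$ refers to the probability density in $p$ proportional to $e^{V(p,x)}$. Its Gaussian decay justifies differentiation under the integral and integration by parts. In particular $\mathbb E\nabla_pV=0$, so

$$
\nabla F_{T,\rho}(x)=\mathbb Eq=\mathbb Ep\in2\mathbb B. \tag{4.2}
$$

Since $V$ is convex in $x$, Hölder's inequality shows that $F_{T,\rho}$ is convex.

**Lemma 4.1.** *(i) $F\le F_{T,\rho}$, and $F_{T,1/\sqrt n}\le F+3nT$.*

*(ii) If $\rho'\le\rho$, then $F_{T,\rho'}\le F_{T,\rho}+nT\log(\rho/\rho')$.*

*(iii) For all $\bar x,y\in\mathbb R^n$ and $\beta>0$, the quotient $\big(F_{\beta\lambda,\rho}(\bar x+\lambda y)-F(\bar x)\big)/\lambda$ is nondecreasing in $\lambda>0$.*

*(iv) $F_{T,\rho}$ is nondecreasing in $T$.*

*Proof.* (i) For the lower bound, insert in $V$ a point $q$ attaining $F(x)$. For the upper bound, use $\|p-q\|^2\ge\frac12\|p\|^2-4$. This gives $F_{T,\rho}\le F+T(2/\rho^2+\frac n2\log2)$.

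(ii) Decreasing $\rho$ cannot increase $V$, and the normalizing factor accounts for the last term.

(iii) The quotient equals $\beta\log\int(2\pi\rho^2)^{-n/2}e^{W(p)}dp$, where

$$
W(p)=\max_{\|q\|\le2}\Big\{\frac{\langle q,\bar x\rangle-h(q)-F(\bar x)}{\beta\lambda}+\frac{\langle q,y\rangle}\beta-\frac{\|p-q\|^2}{2\rho^2}\Big\}.
$$

The first numerator is nonpositive, so $W$ is nondecreasing in $\lambda$.

(iv) By (i), and by (iii) with $y=0$, the quotient $(F_{T,\rho}-F)/T$ is nonnegative and nondecreasing in $T$. □

**Lemma 4.2.** *Let $F_{T,\rho}$ and $F'_{T,\rho}$ be built from $h$ and $h'$, where $\|h-h'\|_{2\mathbb B}\le\tau$. Then, for all $x,x'$ and $e=x'-x$,*

$$
\langle\nabla F'_{T,\rho}(x')-\nabla F_{T,\rho}(x),e\rangle\ge-\min\Big\{2\tau,\ \frac{\tau^2/4+\rho\tau\|e\|}T\Big\}.
$$

*Proof.* The first bound follows from the gradient inequalities and $|F_{T,\rho}-F'_{T,\rho}|\le\tau$.

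For the second, use (4.1) with the point $x+se$ and the convex function $h+s(h'-h)$, where $s\in[0,1]$. Consider the following functions of $p$:

$$
\zeta_1=\langle e,q\rangle,\qquad\zeta_2=\langle e,p-q\rangle,\qquad\zeta_3=(h'-h)(q).
$$

Since the maximizer is unique, $\partial_sV=(\zeta_1-\zeta_3)/T$. Hence

$$
T\,\frac d{ds}\mathbb E\langle e,p\rangle=\operatorname{Cov}(\zeta_1+\zeta_2,\ \zeta_1-\zeta_3). \tag{4.3}
$$

Let $\partial_e$ be the derivative in $p$ along $e$. Then $\zeta_2=-\rho^2\partial_eV$, so $\mathbb E[\zeta_2u]=\rho^2\,\mathbb E\,\partial_eu$ for every Lipschitz function $u$. Also $0\le\partial_e\zeta_1\le\|e\|^2$ almost everywhere, because $q$ is monotone and $1$-Lipschitz. Taking $u=1,\zeta_1,\zeta_2$ in turn, we get

$$
\mathbb E\zeta_2=0,\qquad\operatorname{Cov}(\zeta_2,\zeta_1)\ge0,\qquad\operatorname{Var}\zeta_2\le\rho^2\|e\|^2.
$$

Write $\sigma^2=\operatorname{Var}\zeta_1$. Since $|\zeta_3|\le\tau$, the right side of (4.3) is at least

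$$
\sigma^2-\sigma\tau-\rho\tau\|e\|\ \ge\ -\tau^2/4-\rho\tau\|e\|.
$$

Integrate over $s$ and use (4.2). □

We now define the rule. For $j\ge1$ let

$$
\lambda_j=2^{2-j},\qquad\rho_j=\frac1{j\sqrt n},\qquad\beta_j=\frac1{30\,n\log^2(j+1)},\qquad F_j=F_{\beta_j\lambda_j,\rho_j}.
$$

Starting from $x_0=0$, set

$$
x_j=\operatorname*{argmin}_{x\in\mathbb R^n}\Big\{F_j(x)+\frac{\|x-x_{j-1}\|^2}{2\lambda_j}\Big\},\qquad\text{so that}\quad x_{j-1}=x_j+\lambda_j\nabla F_j(x_j). \tag{4.4}
$$

By (4.2), $\|x_j-x_{j-1}\|\le2\lambda_j$. Hence the limit $S_*(P)=\lim_jx_j$ exists.

**Theorem 4.3.** *The map $S_*$ is a selection rule, and $\omega_{S_*}(t)\le\sqrt{32t}$ for all $t>0$. There is an absolute constant $c_2$ such that*

$$
\omega_{S_*}(t)\le c_2\,t\sqrt{nJ}\,\log J\qquad\text{whenever }J=\log(1/(nt))\ge2 .
$$

*Proof.* Firstly, we show that $\bar x=S_*(P)$ is quasi-weak robust ε-efficient. Put

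$$
y_j=\frac{x_j-\bar x}{\lambda_j},\qquad\Phi_j(y)=\frac{F_j(\bar x+\lambda_jy)-F(\bar x)}{\lambda_j},\qquad\Psi_j=\Phi_j(y_j)-\tfrac12\|y_j\|^2 .
$$

Then $\|y_j\|\le2$, and (4.4) gives $\nabla\Phi_j(y_j)=\nabla F_j(x_j)=2y_{j-1}-y_j$ for $j\ge2$.

Applying parts (ii), (iv) and (iii) of Lemma 4.1, in this order, gives

$$
\Phi_j\le\Phi_{j-1}+\gamma_j,\qquad\gamma_j=n\beta_j\log\frac j{j-1}.
$$

By convexity,

$$
\begin{aligned}
\Phi_j(y_{j-1})-\Phi_j(y_j)&\ge\langle2y_{j-1}-y_j,\ y_{j-1}-y_j\rangle\\
&=\tfrac12\|y_{j-1}\|^2-\tfrac12\|y_j\|^2+\tfrac32\|y_{j-1}-y_j\|^2 .
\end{aligned}
$$

Therefore

$$
\Psi_j+\tfrac32\|y_{j-1}-y_j\|^2\le\Psi_{j-1}+\gamma_j. \tag{4.5}
$$

Any $x^*\in\partial h(0)$ lies in $\mathbb B$ and minimizes $F$. Comparing $x_1$ with $x^*$ in (4.4), and using Lemma 4.1(i), we find $\Psi_1\le3n\beta_1+\frac18$. Bounding the terms with $j\ge3$ by the integral of $1/(u\log^2u)$ gives

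$$
\Psi_1+\sum_{j\ge2}\gamma_j\le\frac18+\frac1{30}\Big(\frac3{\log^22}+\frac{\log2}{\log^23}+\frac1{\log2}\Big)<\frac12. \tag{4.6}
$$

Since $\Phi_j(y)\ge-2\|y\|$, the sequence $\Psi_j$ is bounded below. So (4.5) implies $y_{j-1}-y_j\to0$. Along a subsequence, $y_j$ and $\nabla F_j(x_j)$ therefore converge to a common limit $q$.

By Lemma 4.1, $0\le F_j-F\le n\beta_j\lambda_j(3+\log j)\to0$, and hence $q\in\partial F(\bar x)$. Together with $F_j\ge F$, this gives $\Phi_j(y_j)\ge\langle q,y_j\rangle$. Passing to the limit and using (4.5) and (4.6), we obtain $\frac12\|q\|^2\le\frac12$.

Since $F=(h+\iota_{2\mathbb B})^*$ and $q$ is interior to $2\mathbb B$, we have $\bar x\in\partial h(q)$. Lemma 2.3(ii) now shows that $S_*$ is a selection rule.

Secondly, let $d(P,P')\le t$, and let $e_j=x'_j-x_j$ be the difference of the two sequences. By (4.4),

$$
\|e_{j-1}\|^2\ge\|e_j\|^2+2\lambda_j\langle\nabla F'_j(x'_j)-\nabla F_j(x_j),e_j\rangle .
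$$

By Lemma 2.3(i) we may apply Lemma 4.2 with $\tau=2t$, which gives

$$
\|e_j\|^2\le\|e_{j-1}\|^2+\min\Big\{8\lambda_jt,\ \frac{2t^2+4\rho_jt\|e_j\|}{\beta_j}\Big\}. \tag{4.7}
$$

Summing the first alternative over all $j$ gives $\omega_{S_*}(t)^2\le32t$.

Finally, let $J\ge2$, $k=\lceil J/\log2\rceil$ and $E=\max_{j\le k}\|e_j\|$. Summing the second alternative in (4.7) gives

$$
E^2\le\beta_k^{-1}\Big(2kt^2+\frac{4tE(1+\log k)}{\sqrt n}\Big).
$$

It follows that

$$
E\le t\sqrt{\frac{2k}{\beta_k}}+\frac{4t(1+\log k)}{\beta_k\sqrt n}=O\big(t\sqrt n\,(\sqrt k\log k+\log^3k)\big)=O\big(t\sqrt{nJ}\log J\big).
$$

For $j>k$ use the first alternative. Since $\sum_{j>k}\lambda_j=\lambda_k\le4nt$, we get $\|S_*(P)-S_*(P')\|^2\le E^2+32nt^2$. □

**Corollary 4.4.** *Let $J_0\le J\le n\log n$.*

*(i) For $t=e^{-J}/n$,*

$$
c_1\,t\sqrt{\frac{nJ}{\log J}}\ \le\ \inf_S\omega_S(t)\ \le\ c_2\,t\sqrt{nJ}\,\log J .
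$$

*(ii) For the exponent $a=1-1/J$, the best Hölder constant $\inf_S\sup_{t>0}\omega_S(t)/t^a$ lies between absolute positive multiples of $n^{a-1/2}\sqrt{J/\log J}$ and $n^{a-1/2}\sqrt J\log J$.*

*Proof.* In this range $J/\log J\le n$, so (i) follows from Corollary 3.5 and Theorem 4.3. Dividing its left inequality by $t^a$ gives the lower bound in (ii).

For the upper bound, write $t=e^{-u}/n$. If $u\ge2$, then $\omega_{S_*}(t)/t^a\le c_2n^{a-1/2}e^{-u/J}\sqrt u\log u$, and the supremum of $e^{-u/J}\sqrt u\log u$ is $O(\sqrt J\log J)$. If $u<2$, the bound $\sqrt{32t}$ gives $\omega_{S_*}(t)/t^a=O(n^{a-1/2})$. □

**Remark 4.5.** The lower bound in Corollary 4.4(i) holds even for rules designed for one value of $t$, whereas $S_*$ does not depend on $t$. Theorem 4.3 needs no constraint qualification. When the qualification of [9] holds, Theorems 3.5 and 4.3 of that paper supply multipliers and a quasi ε-weak saddle point for $S_*(P)$. No stability of those multipliers is claimed here.

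**Remark 4.6.** The integral in (4.1) is a version for functions of the Wills functional, in the integral form due to Hadwiger [10]; see also Vitale [17]. The use of a monotone energy in self-similar variables, as in (4.5), is familiar from blow-up analysis [6]. The iteration (4.4) is a proximal point method [8] with a changing objective.

## 5 Conclusions

For problems whose feasible set lies in the unit ball, quasi-weak robust ε-efficient solutions cannot be selected as stably as weak robust ε-efficient solutions in high dimension. When $J_0\le J=\log(1/(nt))\le n\log n$, their best modulus is $t\sqrt{nJ}$ up to powers of $\log J$, and every Lipschitz rule has a constant of order at least $n$. The obstruction is present under all the hypotheses of the optimality conditions in [9].

Two gaps remain. The bounds in Corollary 4.4 differ by a factor of order $(\log J)^{3/2}$. For $J$ much larger than $n\log n$ the bounds no longer match, and we have not proved that a Lipschitz constant of order $n$ can be attained.
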